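# On the price of nesting in multilinear principal component analysis

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The subspaces found by multilinear principal component analysis need not be nested as the dimensionality grows. We determine how much explained variance is lost, in the worst case, if one ordered basis for each mode must serve all dimensionalities. For random matrices with finite second moments the answer is a summability test. Let $w_k$ be nonnegative and nonincreasing. A constant multiple of the fraction $w_k^2$ of the optimum can always be retained, simultaneously for all $k$ and all dimensionalities whose optimal explained proportion is about $2^{-k}$, if and only if $\sum_k w_k<\infty$. Over the dimensionalities that explain a proportion at least $\rho_0$, the loss factor is therefore of exact order $\log^2(1/\rho_0)$ as $\rho_0\to0$. It falls to $\{\log(1/\rho_0)/\log\log(1/\rho_0)\}^2$ when both ranks are at least two. For tensors of fixed order $d\geqslant3$ with all ranks at least two, it is $\rho_0^{-d(d-2)/(d-1)}$ up to logarithmic factors. The upper bounds are existence results that do not depend on the size of the array.

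*Some key words*: Dimension reduction; Explained variance; Nested subspaces; Plank theorem; Principal component analysis; Tensor.

## 1. INTRODUCTION

Principal component analysis returns a single ordered basis, every initial segment of which is optimal (Jolliffe, 2002). The dimensionality can thus be chosen after the basis has been computed, and a reconstruction can be refined by adding coordinates to those already stored.

Multilinear principal component analysis (Ye, 2005; Lu et al., 2008) compresses a random matrix on both sides, and loses this property. Hung et al. (2012), who developed its asymptotic theory, point out that solutions at different dimensionalities need not be nested. They also test whether the explained proportion of variance exceeds a threshold $\rho_0$, and display a face rebuilt from growing numbers of basis elements. These points together raise a question. Can one ordered row basis and one ordered column basis do nearly as well as multilinear principal component analysis at every dimensionality that meets the threshold?

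The usual nested bases come from two-directional two-dimensional principal component analysis (Zhang & Zhou, 2005), a form of the higher-order singular value decomposition. Their squared error is at most twice the optimum (De Lathauwer et al., 2000), and Fahrbach & Ghadiri (2025) showed that this factor is tight. Where the optimum explains a proportion $\rho$, these bases therefore explain at least $2\rho-1$, which says nothing for $\rho\leqslant1/2$. Szwagier & Pennec (2025) enforce nesting in other subspace problems by optimizing over flags. Bernstein et al. (2017) showed that, for a large class of problems with one growing budget, a single ordering is within a constant factor of the optimum. Here there are two budgets, which grow independently. We know of no earlier work that determines the resulting loss of explained variance.

In this paper we find the order of that loss; see Table 1. For matrices it is unbounded, even with two rows, but only logarithmic in $1/\rho_0$, and Theorem 1 characterizes all monotone guarantees up to a constant. From order three onwards the loss is a power of $1/\rho_0$.

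Table 1. *Worst-case ratio of optimal to nested explained variance, over dimensionalities that explain a proportion at least $\rho_0$. Here $L=\log(16/\rho_0)$. The first row is exact up to constants, and the other rows up to powers of $L$*

| Order | All ranks | All ranks at least two |
|---|---|---|
| $2$ | $L^2$ | $(L/\log L)^2$ |
| $3$ | $\rho_0^{-2}$ | $\rho_0^{-3/2}$ |
| $d\geqslant4$ | not determined | $\rho_0^{-d(d-2)/(d-1)}$ |

Several ideas are borrowed. The use of geometrically growing dimensions, and of disjoint blocks as counterexamples, follows Bernstein et al. (2017). We use the plank theorems of Bang (1951) and Ball (2001), and the extreme point argument of Pataki (1998). The rotating directions in our rank-one examples are modelled on the configuration in the zone problem of Fejes Tóth (1973).

Throughout, projections are orthogonal, $\preceq$ is the positive semidefinite order, and integer vectors are compared coordinatewise. The letters $c$ and $C$ denote positive constants that depend at most on the order $d$ and on the smallest rank $m$ under consideration. We write $f\asymp g$ if $cg\leqslant f\leqslant Cg$.

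## 2. NESTED BASES

### 2·1. *Statistical model*

Let $X\in\Re^{p\times q}$ be a nondegenerate random matrix with finite second moments. We centre and scale it so that $\Sigma=\mathrm{cov}\{\mathrm{vec}(X)\}$ has trace one. No other assumption is made. For positive semidefinite $Y$ and $Z$, put
$$V(Y,Z)=\mathrm{tr}\{(Z\otimes Y)\Sigma\}.$$
This function is linear and increasing in each argument, and $V(P,Q)=E(\|PXQ\|_F^2)$ for projections $P$ and $Q$. The explained proportion of total variance at dimensionality $(r,s)$ is
$$\rho(r,s)=\max\{V(P,Q):\mathrm{rank}(P)\leqslant r,\ \mathrm{rank}(Q)\leqslant s\},$$
where the maximum is over projections. We allow $r>p$ and $s>q$.

For fixed $Q$, the maximum over $P$ is the sum of the $r$ largest eigenvalues of $E(XQX^{\rm T})$, padded with zeros if necessary. The average of these eigenvalues is nonincreasing in $r$, and similarly for columns. Hence
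$$\rho(r',s')\leqslant\rho(r,s)\leqslant\frac{rs}{r's'}\,\rho(r',s'),\qquad (r',s')\leqslant(r,s).\tag{1}$$
In particular, $\rho(r,s)\geqslant1/(pq)$. The *level* $k(r,s)$ is the integer $k\geqslant1$ such that $2^{-k}<\rho(r,s)\leqslant2^{1-k}$.

### 2·2. *The price of nesting*

DEFINITION 1. *A nested pair consists of ordered orthonormal bases of $\Re^p$ and $\Re^q$. Its explained proportion is $\eta(r,s)=V(P_r,Q_s)$, where $P_r$ and $Q_s$ project onto the first $r$ and $s$ vectors of the two bases, with $P_r=I$ for $r\geqslant p$ and $Q_s=I$ for $s\geqslant q$.*

DEFINITION 2. *For $0<\rho_0\leqslant1$ and an integer $m\geqslant1$, the price of nesting is*
$$\kappa_{2,m}(\rho_0)=\sup_X\ \inf_{\text{nested pairs}}\ \max\left\{\frac{\rho(r,s)}{\eta(r,s)}:r,s\geqslant m,\ \rho(r,s)\geqslant\rho_0\right\},$$
*where the supremum is over random matrices of all sizes.*

The bases may depend on $\Sigma$ in any way, so a lower bound on the price applies to every method that produces a nested pair. We put $L=\log(16/\rho_0)$.

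### 2·3. *Connections with other dimension reduction methods*

Two-directional two-dimensional principal component analysis uses the eigenvectors of $E(XX^{\rm T})$ and $E(X^{\rm T}X)$, in decreasing order of eigenvalue. Denote its explained proportion by $\eta^*$. The same bases arise when multilinear principal component analysis is fitted at full dimension and its components are ordered by eigenvalue. The inequality below is the known bound quoted in § 1.

PROPOSITION 1. *We always have $\eta^*(r,s)\geqslant2\rho(r,s)-1$. For every $\rho_0<1/2$ there is a $5\times5$ random matrix with $\rho(2,2)\geqslant\rho_0$ and $\eta^*(2,2)=0$.*

Better nested pairs exist. If only one threshold matters, it can be met exactly at a bounded cost in dimensionality.

PROPOSITION 2. *For every $X$ and $\rho_0$ there is a nested pair such that $\eta(4r,4s)\geqslant\rho_0$ whenever $\rho(r,s)\geqslant\rho_0$.*

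The reason is that two minimal dimensionalities for one threshold cannot share a coordinate. Different thresholds, however, compete for the same positions in the bases, and this competition determines the price.

## 3. THE PRICE FOR ORDER-TWO TENSORS

### 3·1. *Preliminary*

The first one or two basis vectors must serve many dimensionalities at once. We choose them by the following form of the plank theorems.

LEMMA 1. *Let $u_1,\ldots,u_n\in\Re^p$ be unit vectors, and let $v_1,\ldots,v_n\geqslant0$ have sum at most one. For $m=1,2$ there is a projection $P$ of rank at most $m$ such that $\|Pu_l\|^2\geqslant v_l^{2/m}$ for all $l$.*

The gap between the two exponents also occurs between real and complex quadratic programs (Luo et al., 2007). It is the reason why rank one needs separate treatment.

### 3·2. *All dimensionalities*

THEOREM 1. *Let $w_1\geqslant w_2\geqslant\cdots\geqslant0$.*

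(a) *If $\sum_kw_k\leqslant1$, then every $X$ has a nested pair such that*
$$\eta(r,s)\geqslant2^{-25}\,w_{k(r,s)}^2\,\rho(r,s)\qquad\text{for all }r,s\geqslant1.$$

(b) *If $\sum_kw_k\geqslant9$, then there is a Gaussian $X$ with two rows for which every nested pair has $\eta(1,s)<w_{k(1,s)}^2\,\rho(1,s)$ for some $s$.*

By rescaling, some positive multiple of $w_k^2$ can be guaranteed for all $X$ if and only if $\sum_kw_k<\infty$. For example, for $a\geqslant0$, one can always retain a constant multiple of the fraction $k^{-2}\log^{-a}(1+k)$ of the optimum at all levels $k$ if and only if $a>2$.

COROLLARY 1. *We have $\kappa_{2,1}(\rho_0)\asymp L^2$. Moreover, for $p,q\geqslant2$,*
$$\sup_{X\in\Re^{p\times q}}\ \inf_{\text{nested pairs}}\ \max_{r,s\geqslant1}\frac{\rho(r,s)}{\eta(r,s)}\asymp\log^2(pq).$$

In the example behind Theorem 1(b), the best direction in $\Re^2$ turns slowly through half a circle as $s$ grows. Whichever first basis vector is chosen, it is nearly perpendicular to the best direction for some $s$.

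### 3·3. *Ranks at least two*

Excluding rank one removes this obstruction, but lowers the price only slightly.

THEOREM 2. *For every fixed $m\geqslant2$, we have $\kappa_{2,m}(\rho_0)\asymp(L/\log L)^2$. The lower bound is attained by matrices with independent Gaussian entries.*

*Remark* 1. The results apply equally to the empirical distribution of a sample. Let $\delta_n$ be the trace-norm distance between $\Sigma$ and the sample covariance matrix scaled to trace one. Every explained proportion differs from its sample version by at most $\delta_n$. Hence a nested pair that achieves ratio $\kappa$ in Definition 2 for the sample satisfies $\eta(r,s)\geqslant\{\rho(r,s)-\delta_n\}/\kappa-\delta_n$ in the population, whenever $r,s\geqslant m$ and $\rho(r,s)\geqslant\rho_0+\delta_n$.

*Remark* 2. Our constructions use global solutions of multilinear principal component analysis at dimensionalities that are powers of two, and we make no claim about running time. The constants have not been optimized. When $\rho$ is close to one, the classical bound in Proposition 1 is the better guarantee.

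## 4. TENSORS OF HIGHER ORDER

For a random tensor of order $d$, the function $V$ takes one matrix for each mode, a dimensionality is a vector $\mathbf r=(r_1,\ldots,r_d)$, and a nested system has one ordered basis for each mode. The quantities $\rho(\mathbf r)$, $\eta(\mathbf r)$ and $\kappa_{d,m}(\rho_0)$ are defined as before, and (1) holds with one factor for each mode.

When $d\geqslant3$, arbitrarily many minimal dimensionalities for one threshold may share a coordinate, so the argument for matrices fails. The next lemma shows that a limited number of them represent the rest. For $\alpha\in\{0,1,\ldots\}^d$, write $\rho[\alpha]=\rho(2^{\alpha_1},\ldots,2^{\alpha_d})$.

LEMMA 2. *Let $0<\tau\leqslant1$ and $J=2\log_2(8d^2/\tau)+3$. For every $X$ of order $d$ there is a set $\mathcal B$ of at most $4J^{3d}/\tau$ points, each with $\rho[\alpha]\geqslant\tau/(4J^{2d})$, such that every $\beta$ with $\rho[\beta]\geqslant\tau$ satisfies $\alpha\leqslant\beta$ for some $\alpha\in\mathcal B$.*

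THEOREM 3. *Let $\gamma=d(d-2)/(d-1)$ if $d\geqslant3$ and $m\geqslant2$, and let $\gamma=2$ if $d=3$ and $m=1$. In these cases,*
$$c\,\rho_0^{-\gamma}\leqslant\kappa_{d,m}(\rho_0)\leqslant C\,L^C\rho_0^{-\gamma}\qquad(0<\rho_0\leqslant1).$$

Thus a logarithmic price is special to order two. We have not determined the exponent for $d\geqslant4$ when rank one is allowed.

## APPENDIX

### *Technical details*

We call the coordinates of $\alpha\in\{0,1,\ldots\}^d$ *scales*. The minimal points of any set of such vectors form a finite antichain. When $d=2$, distinct points of an antichain differ in both coordinates. In general, they differ in at least two.

*Proof of Proposition 1.* For the eigenvector bases, $I-Q_s\otimes P_r\preceq I\otimes(I-P_r)+(I-Q_s)\otimes I$. Thus
$$1-\eta^*(r,s)\leqslant\{1-\rho(r,q)\}+\{1-\rho(p,s)\}\leqslant2\{1-\rho(r,s)\}.$$
For the example, let $0<\delta<1/2$ and take independent entries with variances proportional to
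$$C_{12}=C_{21}=2,\quad C_{34}=C_{43}=1+\delta,\quad C_{35}=C_{53}=1,\quad C_{14}=C_{41}=\delta,$$
and zero elsewhere. The row and column sums are both $(2+\delta,2,2+\delta,1+2\delta,1)$. The eigenvector bases therefore select rows and columns $\{1,3\}$, which explain nothing. Rows and columns $\{1,2\}$ explain $1/(2+\delta)$. □

*Proof of Proposition 2.* Choose optimal subspaces at the minimal points of $\{\alpha:\rho[\alpha]\geqslant\rho_0\}$. There is at most one row subspace at each scale. Orthonormalize the row subspaces in increasing order of scale and complete them to a basis, so that those of scale at most $i$ lie in the span of the first $2^{i+1}$ vectors. Treat the columns likewise. If $\rho(r,s)\geqslant\rho_0$, then $(\lceil\log_2r\rceil,\lceil\log_2s\rceil)$ lies above a minimal point $(i,j)$, and $2^{i+1}<4r$, $2^{j+1}<4s$. □

*Proof of Lemma 1.* We may assume that $\sum_lv_l=1$ and that every $v_l$ is positive. For $m=1$ we recall Bang's argument. Choose signs to maximize the norm of $x=\sum_l\pm v_lu_l$. Changing the $l$th sign cannot increase the norm, which gives $|x^{\rm T}u_l|\geqslant v_l$. As $\|x\|\leqslant1$, the projection onto $x$ has the required property.

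For $m=2$ we use the theorem of Ball (2001), of which Ortega-Moreno (2021) gives a short proof: if $u_l\in\mathbb C^p$ are unit vectors and $v_l\geqslant0$ sum to one, then some unit $z\in\mathbb C^p$ has $|\langle z,u_l\rangle|^2\geqslant v_l$ for all $l$. Let $P$ project onto the real span of the real and imaginary parts of $z$. Then $Pz=z$, so $\|Pu_l\|\geqslant|\langle z,u_l\rangle|$. □

For the upper bounds, fix $m\in\{1,2\}$. Let $\eta[\alpha]$ denote $\eta(\mathbf r)$ with $r_\nu=m$ if $\alpha_\nu=0$, and $r_\nu=2^{\alpha_\nu+5}$ otherwise. This is nondecreasing in $\alpha$. Given $\mathbf r$ with all $r_\nu\geqslant m$, put $\beta_\nu=\max(0,\lfloor\log_2r_\nu\rfloor-5)$. Then $r_\nu<2^{\beta_\nu+6}$, and (1) gives
$$\eta(\mathbf r)\geqslant\eta[\beta],\qquad\rho[\beta]\geqslant2^{-6d}\rho(\mathbf r).\tag{A1}$$

LEMMA A1. *Let $\mathcal A$ be a finite list of points, with repetitions allowed. Suppose that each $\alpha\in\mathcal A$ has shares $\theta_{\alpha,1},\ldots,\theta_{\alpha,d}\geqslant0$, and that $\sum_{\alpha:\alpha_\nu=i}\theta_{\alpha,\nu}\leqslant1$ for every mode $\nu$ and scale $i$. Then some nested system satisfies*
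$$\eta[\alpha]\geqslant\rho[\alpha]\prod_{\nu:\alpha_\nu=0}\theta_{\alpha,\nu}^{2/m}\prod_{\nu:\alpha_\nu>0}\theta_{\alpha,\nu}\qquad(\alpha\in\mathcal A).$$
*In each mode and for each $i\geqslant1$, we may also require the span of the first $2^{i+5}$ basis vectors to contain a prescribed subspace of dimension at most $10\times2^i$.*

*Proof.* Attach to each $\alpha$ a tuple of optimal projections, of ranks at most $2^{\alpha_\nu}$. We construct the bases one mode at a time. After constructing the basis in mode $\nu$, we replace the $\nu$th projection of each tuple by the nested projection that appears in $\eta[\alpha]$.

At step $\nu$, write $\theta_\alpha=\theta_{\alpha,\nu}$. Fixing the other current projections of $\alpha$ turns $V$ into a function $Y\mapsto\mathrm{tr}(YM_\alpha)$ with $M_\alpha\succeq0$. Let $F_\alpha$ be the sum of the $2^{\alpha_\nu}$ largest eigenvalues of $M_\alpha$. The current value of the tuple is at most $F_\alpha$. Let $u_\alpha$ be a leading unit eigenvector of $M_\alpha$, so that $\mathrm{tr}(PM_\alpha)\geqslant\lambda_1(M_\alpha)\|Pu_\alpha\|^2$ for every projection $P$.

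For the points with $\alpha_\nu=0$, Lemma 1 gives one subspace of dimension at most $m$ that captures at least $\theta_\alpha^{2/m}F_\alpha$ for each of them.

Now consider the points with $\alpha_\nu=i\geqslant1$, and put $n=2^i$. If $n\theta_\alpha\geqslant1/2$, take the leading $\lceil n\theta_\alpha\rceil\leqslant2n\theta_\alpha$ eigenvectors of $M_\alpha$. They capture at least $\theta_\alpha F_\alpha$. Divide the remaining points into groups in which the numbers $n\theta_\alpha$ sum to at most one, and in all but one group to more than $1/2$. For each group, Lemma 1 gives a subspace of dimension at most two that captures at least $n\theta_\alpha\lambda_1(M_\alpha)\geqslant\theta_\alpha F_\alpha$ for each member. All these subspaces have total dimension at most $4n+2\leqslant6n$. With the prescribed subspace, the total is at most $16n$.

Orthonormalize the subspaces in increasing order of scale and complete them to a basis. Those of scale at most $i$ occupy at most $2+16(2^{i+1}-2)\leqslant2^{i+5}$ positions. Hence step $\nu$ reduces the value of each tuple by no more than the stated factor. □

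*Proof of Theorem 1.* (a) Put $w_k'=w_{\max(1,k-12)}/13$, so that $\sum_kw'_k\leqslant1$. Let $\mathcal A_k$ be the set of minimal points of $\{\alpha:\rho[\alpha]>2^{-k}\}$. The union $\mathcal A$ of these sets is finite, because $\mathcal A_k=\{(0,0)\}$ for large $k$. Label each $\alpha\in\mathcal A$ by the least $k=k_\alpha$ with $\alpha\in\mathcal A_k$. Give $\alpha=(i,j)$ the shares
$$\theta_{\alpha,1}=\begin{cases}1/2,&j=0,\\ w'_{k_\alpha}/2,&j>0,\end{cases}\qquad\theta_{\alpha,2}=\begin{cases}1/2,&i=0,\\ w'_{k_\alpha}/2,&i>0.\end{cases}\tag{A2}$$
At row scale $i$ there is at most one point with $j=0$, and at most one point with each label. The row shares at that scale therefore sum to at most one, and the same holds for columns.

Apply Lemma A1 with $m=1$. The product of shares in that lemma is $(w'_{k_\alpha})^2/4$ if $i,j>0$, is $(w'_{k_\alpha})^2/8$ if exactly one coordinate is zero, and is $1/16$ at the origin. Thus $\eta[\alpha]\geqslant(w'_{k_\alpha})^2\rho[\alpha]/16$.

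Let $(r,s)$ have level $k$. The point $\beta$ in (A1) has $\rho[\beta]>2^{-k-12}$, so it lies above some $\alpha\in\mathcal A_{k+12}$. Since $w'_{k_\alpha}\geqslant w_k/13$ and $\rho(r,s)\leqslant2^{1-k}$,
$$\eta(r,s)\geqslant\frac{w_k^2\,2^{-k-12}}{16\times13^2}\geqslant2^{-25}w_k^2\,\rho(r,s).$$

(b) Let $K$ be the least integer for which $W=\sum_{k\leqslant K}w_k\geqslant17/2$; then $w_K>0$. Put $\psi_j=\pi W^{-1}\sum_{l<j}w_l$, so that $\psi_1=0$ and $\psi_{K+1}=\pi$. For an integer $t\geqslant4$, put $s_j=t^{K-j}$. Let $X$ consist of $K$ groups of columns. Group $j$ has $s_j$ columns, each of the form
$$(2^{-j}/s_j)^{1/2}\,\zeta\,(\cos\psi_j,\sin\psi_j)^{\rm T},$$
with an independent standard normal $\zeta$ for each column. Before scaling, the total variance is less than one, and group $k$ has variance $2^{-k}$. Hence $\rho(1,s_k)>2^{-k}$, and $k(1,s_k)\leqslant k$.

Take any nested pair, and let $a$ be its first basis vector in $\Re^2$. Then $a$ is perpendicular to $(\cos\psi,\sin\psi)^{\rm T}$ for some $\psi\in[\psi_k,\psi_{k+1}]$ and some $k\leqslant K$. Before scaling, $E(X^{\rm T}aa^{\rm T}X)$ is diagonal, with entries $2^{-j}s_j^{-1}\sin^2(\psi-\psi_j)$ on group $j$. The diagonal entries of $Q_{s_k}$ on group $j$ sum to at most $\min(s_j,s_k)$. Therefore
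$$\frac{\eta(1,s_k)}{\rho(1,s_k)}\leqslant\sum_{j\geqslant k}2^{k-j}\sin^2(\psi-\psi_j)+\sum_{j<k}(2/t)^{k-j}\sin^2(\psi-\psi_j).\tag{A3}$$
For $j\geqslant k$, monotonicity of $w$ gives $|\psi-\psi_j|\leqslant\pi w_k\max(1,j-k)/W$. As $1+\sum_{i\geqslant1}i^22^{-i}=7$, the right-hand side of (A3) is at most $7\pi^2w_k^2/W^2+2/(t-2)$. Now $7\pi^2/W^2<24/25$. If $t$ is chosen so that $2/(t-2)<w_K^2/25$, the ratio is less than $w_k^2\leqslant w_{k(1,s_k)}^2$. □

*Proof of Corollary 1.* For the upper bound, put $K=\lfloor\log_2(1/\rho_0)\rfloor+1$ and use Theorem 1(a) with $w_k=1/K$ for $k\leqslant K$ and $w_k=0$ otherwise. The choice $\rho_0=1/(pq)$ covers all dimensionalities of a $p\times q$ matrix.

For the lower bound, use the matrix in the proof of Theorem 1(b), with any $K\geqslant1$, with $t=4$ and with $\psi_j=\pi(j-1)/K$. Then $|\psi-\psi_j|\leqslant\pi(1+|j-k|)/K$, and (A3) is at most
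$$\frac{\pi^2}{K^2}\sum_{i=-\infty}^{\infty}2^{-|i|}(1+|i|)^2=\frac{23\pi^2}{K^2}.$$
The matrix has fewer than $4^K$ columns, and $\rho(1,s_k)>2^{-K}$. Take $K=\lfloor\log_2(1/\rho_0)\rfloor$ for the first claim. For the second, assume $q\geqslant p$, take $K=\lfloor\log_4q\rfloor$ and pad the matrix with zeros, which leaves (A3) valid. If $K=0$, it is enough that the ratio $\rho/\eta$ is at least one. □

The remaining lower bounds use block-diagonal arrays of independent centred Gaussian entries, with equal variances within each block. For such an array, the variance captured by a tuple of projections is a sum over blocks. Each block contributes its total variance, multiplied in each mode by the average diagonal entry of the projection over the indices of that block. If the projection has rank $r$ and the block has $r'$ indices, this average is at most $\min(1,r/r')$.

*Proof of Theorem 2.* *Lower bound.* Put $t=8n^2$. For $i,j\in\{1,\ldots,n\}$, include a block of size $t^{2i}\times t^{2j}$ with total variance $t^{i+j}$. The variance of the whole matrix is at most $4t^{2n}$, so $\rho(t^{2i},t^{2j})\geqslant t^{-2n}$.

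Given a nested pair, let $x_{ij}$ and $y_{ij}$ be the average diagonal entries of $P_{t^{2i}}$ and $Q_{t^{2j}}$ over the rows and columns of block $(i,j)$. Taking traces gives $\sum_jx_{ij}\leqslant1$ and $\sum_iy_{ij}\leqslant1$. Some block therefore has $x_{ij}+y_{ij}\leqslant2/n$, and hence $x_{ij}y_{ij}\leqslant n^{-2}$. At dimensionality $(t^{2i},t^{2j})$, any other block $(i',j')$ contributes at most $t^{i+j}t^{-|i-i'|-|j-j'|}$. It follows that
$$\frac{\eta(t^{2i},t^{2j})}{\rho(t^{2i},t^{2j})}\leqslant\frac1{n^2}+\left(\frac{t+1}{t-1}\right)^2-1\leqslant\frac2{n^2}.$$
For small $\rho_0$, the largest $n$ with $t^{-2n}\geqslant\rho_0$ satisfies $n\asymp L/\log L$ and $t^2\geqslant m$. For the other values of $\rho_0$, the bound follows from $\kappa_{2,m}\geqslant1$.

*Upper bound.* It suffices to treat $m=2$. Put $K=\lceil\log_2(1/\rho_0)\rceil+13$. By (A1), we need only find a nested pair with
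$$\eta[\beta]\geqslant c\,(\log K/K)^2\rho[\beta]\qquad\text{whenever }\rho[\beta]>2^{-K}.\tag{A4}$$
Let $h$ be the least integer with $h4^h\geqslant K$. Then $h\geqslant2$ and $4^h\leqslant CK/\log K$. Write $\phi(i,j)=\log_2\rho[i,j]$. By (1), raising either scale by one raises $\phi$ by an amount in $[0,1]$.

*Step* 1: *a coarse grid.* For $l=0,\ldots,\lceil K/h\rceil+2$, let $\mathcal G_l$ be the set of minimal points among those whose coordinates are multiples of $h$ and that satisfy $\phi\geqslant-lh$. There are at most $2\times4^h$ of these sets. We claim that every $(i,j)$ with $\phi(i,j)>-K$ lies above a point $(i_1,j_1)$ of some $\mathcal G_l$ such that
$$\phi(i,j)\leqslant\phi(i_1,j_1)+\min(2h,i-i_1)+\min(2h,j-j_1).\tag{A5}$$
Round $i$ and $j$ down to multiples $i_0$ and $j_0$ of $h$. Then
$$\phi(i,j)\leqslant\phi(i_0,j_0)+(i-i_0)+(j-j_0).$$
Put $l=\lceil-\phi(i_0,j_0)/h\rceil$, which is in the stated range, and choose $(i_1,j_1)\leqslant(i_0,j_0)$ in $\mathcal G_l$. If the two points coincide, (A5) follows at once. Otherwise, by symmetry, suppose that $i_1\leqslant i_0-h$. The right-hand side of (A5) is then at least $-lh+(i-i_0+h)+(j-j_0)$. Since $-lh+h>\phi(i_0,j_0)$, the claim follows.

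*Step* 2: *a fractional solution.* Choose optimal projections $(P^\alpha,Q^\alpha)$ at each point $\alpha$ of each $\mathcal G_l$. Put
$$S_i=\sum_l\ \sum_{\alpha\in\mathcal G_l:\,\alpha_1\leqslant i}\min(1,2^{i-\alpha_1-2h})P^\alpha,\qquad Y_i=I-(I+S_i)^{-1},$$
and define $Z_j$ from the $Q^\alpha$ in the same way.

Each term of $S_i$ has trace at most $\min(2^{\alpha_1},2^{i-2h})$. For fixed $l$, the values $\alpha_1$ are distinct multiples of $h$. At most two of them exceed $i-2h$, and the traces of the other terms are bounded by a geometric series. The sum for fixed $l$ therefore has trace at most $4\times2^{i-2h}$. Thus $0\preceq Y_i\preceq I$ and $\mathrm{tr}(Y_i)\leqslant\mathrm{tr}(S_i)\leqslant8\times2^i$, and likewise for $Z_j$.

Inversion reverses the positive semidefinite order, so $S_i\succeq\theta P^\alpha$ with $0\leqslant\theta\leqslant1$ implies $Y_i\succeq\theta P^\alpha/2$. Applying this in both modes at the point in (A5) gives
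$$V(Y_i,Z_j)\geqslant\tfrac14\,16^{-h}\rho[i,j]\qquad\text{whenever }\rho[i,j]>2^{-K}.\tag{A6}$$

*Step* 3: *rounding.* Let $\mathcal A_k$ be as in the proof of Theorem 1. Call $(i,j)\in\mathcal A_1\cup\cdots\cup\mathcal A_K$ *large* if $2^i\geqslant K^{1/2}$ and $2^j\geqslant K^{1/2}$. At most $K$ large points have any given coordinate.

For each $i$ with $2^i\geqslant K^{1/2}$, consider the compact convex set of matrices $0\preceq Y\preceq I$ that satisfy $V(Y,Z_j)=V(Y_i,Z_j)$ for all large $(i,j)$. Choose an extreme point $Y$ of minimum trace, and let $f$ be the number of its eigenvalues in $(0,1)$. If $f(f+1)/2>K$, some nonzero symmetric matrix supported on the corresponding eigenvectors is annihilated by all the constraints. Adding and subtracting a small multiple of it would contradict extremality. Hence $f\leqslant(2K)^{1/2}$.

The projection $E_i$ onto the range of $Y$ satisfies $E_i\succeq Y$, and its rank is at most $\mathrm{tr}(Y)+f\leqslant10\times2^i$. Round each $Z_j$ in the same way to a projection $F_j$, now preserving the values $V(E_i,Z_j)$. Then $V(E_i,F_j)\geqslant V(Y_i,Z_j)$ at every large point.

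*Step* 4: *assembly.* Apply Lemma A1 with $m=2$ and the shares (A2), where now $w'_k=1/(2K)$ for $k\leqslant2K$ and $w_k'=0$ otherwise. Prescribe the ranges of the $E_i$ and $F_j$. By (A6), every large $(i,j)\in\mathcal A_k$ with $k\leqslant K$ has $\eta[i,j]\geqslant16^{-h}2^{-k}/4$.

Suppose that $(i,j)\in\mathcal A_k$, with $k\leqslant K$, is not large; say $2^i<K^{1/2}$. By (1), $\rho[0,j]>2^{-k'}$, where $k'=k+\lceil(\log_2K)/2\rceil\leqslant2K$. Thus $(0,j)$ lies above some $\alpha\in\mathcal A_{k'}$. As $\alpha_1=0$, its two shares have product at least $1/(8K)$. Therefore
$$\eta[i,j]\geqslant\eta[\alpha]\geqslant2^{-k'}/(8K)\geqslant2^{-k}/(16K^{3/2}).$$
Finally, a point $\beta$ with $2^{-k}<\rho[\beta]\leqslant2^{1-k}$ and $k\leqslant K$ lies above a point of $\mathcal A_k$. Both $16^{-h}$ and $K^{-3/2}$ are at least $c(\log K/K)^2$, which proves (A4). □

*Proof of Lemma 2.* Put $\delta=\tau/(8d^2)$, and write $|T|^2=E\{\|T\,\mathrm{vec}(X)\|^2\}$. Fix a mode. Let $\lambda_1\geqslant\lambda_2\geqslant\cdots$ be the eigenvalues of the covariance matrix for that mode, padded with zeros; for the rows of a matrix, this covariance matrix is $E(XX^{\rm T})$. The eigenvalues sum to one. We identify a set of indices with the projection onto the corresponding eigenvectors, and define two families of such sets, called *pieces*, each carrying a scale as its label.

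Put $\sigma_i=\sum_{l\leqslant2^i}\lambda_l$ and $i_1=0$, and let $i_{u+1}$ be the least $i$ with $\sigma_i>\sigma_{i_u}+\delta$. This sequence ends after $U\leqslant2/\delta$ terms. The first slab is $\{1\}$, and for $u\geqslant2$ the $u$th slab is $\{l:2^{i_{u-1}}<l\leqslant2^{i_u}\}$. A *run* is the union of the slabs numbered $a2^g+1,\ldots,(a+1)2^g$, for integers $a,g\geqslant0$ with $(a+1)2^g\leqslant U$. Its label is $i_{(a+1)2^g}$, so a run with label $i$ has rank at most $2^i$. The *band* with label $i$ is $\{l>2^i:\lambda_l>\delta2^{-i}\}$.

An index $l$ belongs to at most $\log_2U+1$ runs. If it belongs to band $i$, then $\delta/\lambda_l<2^i<l\leqslant1/\lambda_l$, so it belongs to at most $\log_2(1/\delta)+1$ bands. Thus each index lies in at most $J$ pieces. A *cell* is a tensor product $H$ of one piece from each mode, labelled by the vector of their labels. The overlap bound gives
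$$\sum_H|H|^2\leqslant J^d.\tag{A7}$$

Given a scale $i$, let $u$ be the largest integer with $i_u\leqslant i$. The binary expansion of $u$ partitions $\{1,\ldots,2^{i_u}\}$ into at most $\log_2U+1$ runs, with labels at most $i$. Add band $i$, and let $G$ be the sum of these disjoint pieces, of which there are at most $J$. The omitted indices up to $2^i$ have eigenvalue sum at most $\delta$. Each other omitted index has eigenvalue at most $\delta2^{-i}$. Hence, for any projection $P$ of rank at most $2^i$, the operator $P(I-G)$ acting in this mode alone satisfies $|P(I-G)|^2\leqslant2\delta$.

Now let $\rho[\beta]\geqslant\tau$, and let $\Pi$ be a tensor product of optimal projections $P_\nu$ at $\beta$. In mode $\nu$, form $G_\nu$ as above at scale $\beta_\nu$. Inserting the $G_\nu$ one mode at a time gives
$$\tau^{1/2}\leqslant|\Pi|\leqslant\Big|\Pi\bigotimes_\nu G_\nu\Big|+d(2\delta)^{1/2}=\Big|\Pi\bigotimes_\nu G_\nu\Big|+\tau^{1/2}/2.$$
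The tensor product of the $G_\nu$ is a sum of at most $J^d$ cells. One of them, $H=\bigotimes_\nu H_\nu$, therefore has $|\Pi H|^2\geqslant\tau/(4J^{2d})$, and its label $\alpha$ satisfies $\alpha\leqslant\beta$.

Each $P_\nu H_\nu$ is a contraction of rank at most $2^{\alpha_\nu}$. For a run this follows from the rank of $H_\nu$, and for a band from $\alpha_\nu=\beta_\nu$. Projecting onto the row spaces of these contractions shows that $\rho[\alpha]\geqslant|\Pi H|^2$. Let $\mathcal B$ be the set of labels obtained as $\beta$ varies. Since $|H|\geqslant|\Pi H|$, inequality (A7) bounds their number by $4J^{3d}/\tau$. □

*Proof of Theorem 3.* *Upper bounds.* We may take $m\leqslant2$. Put $K=\lceil\log_2(1/\rho_0)\rceil+6d+1$. For $k=1,\ldots,K$, let $\mathcal B_k$ consist of the minimal points of the set given by Lemma 2 with $\tau=2^{-k}$. Each $\mathcal B_k$ is an antichain of size at most $N=CK^{3d}/\rho_0$, and its points satisfy $\rho[\alpha]\geqslant c2^{-k}K^{-2d}$.

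For $\alpha\in\mathcal B_k$, let $g_\nu(\alpha)$ be the number of points of $\mathcal B_k$ whose $\nu$th coordinate is $\alpha_\nu$. Partition $\mathcal B_k$ into classes according to the values $\lfloor\log_2g_\nu(\alpha)\rfloor$ for $\nu=1,\ldots,d$, and according to which coordinates of $\alpha$ are zero. The total number of classes, over all $k$, is $T\leqslant CK^{d+1}$.

Fix a class. Let $n_\nu$ be the number of distinct $\nu$th coordinates in it, and let $D_\nu$ be the largest number of its points that share a $\nu$th coordinate. Give all its points the shares $\theta_{\alpha,\nu}=1/(TD_\nu)$. The combined list of all classes satisfies the condition of Lemma A1.

Put $R=\prod_\nu n_\nu$ and $\Delta=\prod_\nu D_\nu$. The numbers $g_\nu(\alpha)$ vary by a factor of less than two within the class, so $n_\nu D_\nu\leqslant2N$. Hence $\Delta\leqslant(2N)^d/R$. A point of an antichain is determined by any $d-1$ of its coordinates, so also $D_\nu\leqslant R/(n_\nu n_{\nu+1})$, with indices taken cyclically. Hence $\Delta\leqslant R^{d-2}$. Multiplying the $(d-2)$th power of the first bound by the second gives
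$$\Delta\leqslant(2N)^{d(d-2)/(d-1)}.$$
For $m=2$, Lemma A1 yields $\eta[\alpha]\geqslant\rho[\alpha]/(T^d\Delta)$.

For $d=3$ and $m=1$, the same bound holds in classes with no zero coordinate, and there $\Delta\leqslant(2N)^{3/2}$. Suppose that a class has a zero coordinate, say $\alpha_1=0$. The antichain property gives $D_2=D_3=1$, and $D_1\leqslant N$. Lemma A1 then yields $\eta[\alpha]\geqslant\rho[\alpha]/(T^6N^2)$.

In all cases, $\eta[\alpha]\geqslant cK^{-C}\rho_0^\gamma\,2^{-k}$ for $\alpha\in\mathcal B_k$. If $\rho(\mathbf r)\geqslant\rho_0$, the point $\beta$ in (A1) satisfies $2^{-k}<\rho[\beta]\leqslant2^{1-k}$ for some $k\leqslant K$, and so lies above a point of $\mathcal B_k$. The upper bounds follow from (A1).

*Lower bound for $m\geqslant2$.* Put $n=\lfloor\rho_0^{-1/(d-1)}\rfloor$ and $N=n^{d-1}$. Consider the $N$ points $\alpha$ with
$$\alpha_1,\ldots,\alpha_{d-1}\in\{1,\ldots,n\},\qquad\alpha_d=(d-1)n+1-\sum_{\nu<d}\alpha_\nu.$$
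They form an antichain. For a large integer $t\geqslant m$, include for each $\alpha$ a block of variance one and size $\mathbf r^\alpha=(t^{\alpha_1},\ldots,t^{\alpha_d})$. Then $\rho(\mathbf r^\alpha)\geqslant1/N\geqslant\rho_0$.

Given a nested system, let $x_{\alpha,\nu}$ be the average diagonal entry, over block $\alpha$, of the projection of rank $t^{\alpha_\nu}$ in mode $\nu$. For each mode and each value of $\alpha_\nu$, these averages sum to at most one. There are at most $2dn$ such pairs of a mode and a value. Some $\alpha$ therefore has $\sum_\nu x_{\alpha,\nu}\leqslant2dn/N$, and hence $\prod_\nu x_{\alpha,\nu}\leqslant(2n/N)^d$. Every other block is larger than block $\alpha$ in some mode, and contributes at most $1/t$. Thus
$$\eta(\mathbf r^\alpha)/\rho(\mathbf r^\alpha)\leqslant2^dN^{-d(d-2)/(d-1)}+N/t.$$
Taking $t$ large proves the bound, since $N\asymp1/\rho_0$.

*Lower bound for $d=3$ and $m=1$.* Put $N=\lfloor1/\rho_0\rfloor$ and $u_l=\{\cos(\pi l/N),\sin(\pi l/N)\}^{\rm T}$ for $l=1,\ldots,N$. In the second and third modes, take $N$ diagonal blocks, the $l$th having variance one and size $t^l\times t^{N+1-l}$. Form its tensor product with $u_l$ in the first mode. At dimensionality $(1,t^l,t^{N+1-l})$ we have $\rho\geqslant1/N\geqslant\rho_0$.

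Any first basis vector $a\in\Re^2$ has $(a^{\rm T}u_l)^2\leqslant\pi^2/(4N^2)$ for some $l$. At the corresponding dimensionality, block $l$ contributes at most this amount, and every other block at most $1/t$. Hence $\eta/\rho\leqslant\pi^2/(4N^2)+N/t$, and taking $t$ large completes the proof. □

## REFERENCES

BALL, K. M. (2001). The complex plank problem. *Bull. Lond. Math. Soc.* **33**, 433–42.

BANG, T. (1951). A solution of the "plank problem". *Proc. Am. Math. Soc.* **2**, 990–3.

BERNSTEIN, A., DISSER, Y. & GROSS, M. (2017). General bounds for incremental maximization. arXiv:1705.10253.

DE LATHAUWER, L., DE MOOR, B. & VANDEWALLE, J. (2000). A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.* **21**, 1253–78.

FAHRBACH, M. & GHADIRI, M. (2025). A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.

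FEJES TÓTH, L. (1973). Exploring a planet. *Am. Math. Monthly* **80**, 1043–4.

HUNG, H., WU, P., TU, I. & HUANG, S. (2012). On multilinear principal component analysis of order-two tensors. *Biometrika* **99**, 569–83.

JOLLIFFE, I. T. (2002). *Principal Component Analysis*. New York: Springer.

LU, H., PLATANIOTIS, K. N. & VENETSANOPOULOS, A. N. (2008). MPCA: Multilinear principal component analysis of tensor objects. *IEEE Trans. Neural Networks* **19**, 18–39.

LUO, Z.-Q., SIDIROPOULOS, N. D., TSENG, P. & ZHANG, S. (2007). Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM J. Optimiz.* **18**, 1–28.

ORTEGA-MORENO, O. (2021). The complex plank problem, revisited. arXiv:2111.03961.

PATAKI, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* **23**, 339–58.

SZWAGIER, T. & PENNEC, X. (2025). Nested subspace learning with flags. arXiv:2502.06022.

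YE, J. (2005). Generalized low rank approximations of matrices. *Mach. Learn.* **61**, 167–91.

ZHANG, D. & ZHOU, Z. H. (2005). $(2D)^2$PCA: Two-directional two-dimensional PCA for efficient face representation and recognition. *Neurocomputing* **69**, 224–31.
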